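# Distributed optimization based on scalar coordination: optimal agent selection and the price of determinism

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many distributed algorithms let a coordinator collect a few scalars from each of $n$ agents and then select $q$ agents to transmit vectors. We determine how much such data-driven selection can achieve. For strongly convex problems with condition number $\kappa\ge n$ and small accuracy $\epsilon$, the best deterministic rule needs $\Theta(\sqrt{n\kappa/q}\,\log(1/\epsilon))$ rounds. The upper bound is attained by a new single-loop accelerated algorithm that uses two scalars per agent and no individual smoothness constants. The lower bound follows from a trade-off: in high dimension, every deterministic protocol with $R$ rounds and $U$ uploads satisfies $R(U+n)=\Omega(n\kappa\log^2(1/\epsilon))$. It holds for arbitrary scores and uploads of unlimited size, without a span assumption. With random selection, the same algorithm needs only $O((1+\sqrt n/q)\sqrt\kappa\log(1/\epsilon))$ rounds. For nonconvex problems, no deterministic rule improves on gradient descent by more than a constant factor. Matching bounds for randomized and data-agnostic zero-respecting protocols complete the comparison.

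**Keywords:** distributed optimization; agent selection; variance reduction; greedy methods; communication lower bounds

**Mathematics Subject Classification:** 90C25, 90C26, 68W15, 68Q17

## 1. Introduction

When a statistical model is fitted to data held by many agents, transmitting a gradient costs far more than transmitting a number. This suggests a simple design: every agent summarizes its state by a scalar, and a coordinator uses these scalars to decide which agents deserve an expensive operation.

The design has many variants. Chen, Giannakis, Sun, and Yin let an agent transmit only when its gradient has changed enough [4]. Cho, Wang, and Joshi favored agents with large losses [5]. Chen, Horváth, and Richtárik sampled agents according to the norms of their updates [6]. Zhao, Lyu, and Kolar learned the sampling distribution online [7], and Halleryd et al. compared several deterministic scores [8]. Zan and Chen [1] combined gradient-based Markov subsampling [2] with the gradient tracking method of Jiang et al. [3]. Their coordinator collects gradient norms and draws $q$ agents to refresh their snapshots. They observe a clear gain over uniform sampling, but the convergence rate they state has the same order as that of the baseline. This leaves open how large the gain from scalar coordination can be, and whether the coordinator needs to randomize.

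Random selection is well understood. Following incremental methods such as SAGA [9] and MISO [10], Zhang and Xiao obtained the iteration factor $n/q+\sqrt{n\kappa/q}$ for linear models with random batches of size $q$ [12]. Allen-Zhu obtained a speedup that is linear in $q$ up to $q=\sqrt n$, given the smoothness constants [11]. SARAH and SPIDER play the corresponding role for nonconvex problems [14, 15].

Less is known about greedy selection. Nutini et al. analyzed the Gauss–Southwell rule [16], and Dünner, Parnell, and Jaggi selected blocks by their duality gaps [17], both without acceleration. The general accelerated guarantees of Lu, Freund, and Mirrokni [18] and of Locatello et al. [19] retain a random step. An outer proximal loop [20] can accelerate a greedy method, at the price of logarithmic factors.

Existing lower bounds do not cover scalar coordination. Woodworth and Srebro showed that deterministic methods need $\Omega(n\sqrt\kappa\log(1/\epsilon))$ component queries [21], and Peng, Tang, and Jia settled the randomized nonconvex query complexity under individual smoothness [25]. These bounds charge for every inspection of a component, whereas a coordinator hears from all agents before it selects any. The round bounds of Arjevani and Shamir allow all agents to transmit [22]. The bandwidth bounds of Tyurin require the transmitted coordinates to be chosen independently of local information [26].

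We isolate the selection step of [1] in a model where only selected agents send vectors. Our contributions are the following.

1. *An accelerated greedy algorithm.* We propose innovation-selection acceleration (ISA). With a deterministic top-$q$ rule, it needs $O((n/q+\sqrt{n\kappa/q})\log(2\kappa/\epsilon))$ rounds, where $\kappa$ involves only the mean smoothness. For $q=1$, scalar reports fully replace randomness.
2. *A lower bound for every deterministic rule.* We prove a trade-off between rounds and uploads that matches this algorithm for every $q$. This is the main result. To our knowledge, no earlier lower bound identifies this trade-off.
3. *A complete comparison.* We determine, up to absolute constants, the round complexity of data-agnostic, deterministic data-driven, and randomized data-driven selection, for strongly convex and for nonconvex problems.

Section 2 describes the model and the algorithms. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

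## 2. Methodology

We consider $n\ge2$ agents and the problem

$$\min_{x\in\mathbb R^d}F(x)=f(x)+\frac\mu2\|x\|^2,\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{2.1}$$

where $\mu\ge0$ and only agent $i$ can evaluate $f_i$.

### 2.1. Notation and preliminaries

Norms are Euclidean and $t_+=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1** (Coordinated protocol). *Each round has four steps.*

1. *The coordinator broadcasts an arbitrary message.*
2. *Each agent $i$ evaluates $(f_i,\nabla f_i)$ at up to $Q\ge1$ adaptively chosen points and sends a **report** of $B\ge1$ bits.*
3. *The coordinator announces a set $S$ of agents.*
4. *Each agent in $S$ sends an **upload**, which is an arbitrary function of everything it has seen.*

*After the last round, the coordinator outputs $x^{\rm out}$. Budgets on rounds and uploads are enforced on every input.*

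Event-triggered methods are included, since the outcome of a trigger is a one-bit report. Our main lower bound applies to all deterministic protocols of Definition 1. For randomized protocols we use the following customary restriction [23].

**Definition 2** (Zero-respecting and data-agnostic protocols). *A possibly randomized protocol is **zero-respecting** if:*

- *the coordinator broadcasts and outputs only vectors supported on coordinates that occurred in earlier uploads;*
- *each agent queries and uploads only vectors supported on coordinates that occurred in broadcasts or in its own earlier gradients.*

*Its scalar messages and selection rule are unrestricted. A protocol is **data-agnostic** if the law of its sequence of selected sets does not depend on the instance.*

### 2.2. Two selection rules

Fix an integer $1\le q\le n$ and put $a=q/(4n)$. Suppose that agent $i$ reports a size $u_i\ge0$ and a score $s_i\in\mathbb R$.

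**Algorithm 1** Selection via the coordinator

1. Compute $\bar u=\frac1n\sum_iu_i$ and $p_i=\min\{1,\,a(1+u_i/\bar u)\}$, with $0/0=0$.
2. Form $S$ by one of two rules.
   - **Greedy rule.** Among agents with $s_i>0$, take the $q$ with the largest $s_i/p_i$, or all of them if there are fewer. Break ties by index.
   - **Random rule.** Start from singleton groups. While two groups have combined $p$-mass at most $1$, merge them. Independently in each group, select at most one agent, choosing $i$ with probability $p_i$.

For a family $(b_i)$ of scalars, vectors, or functions, write

$$\bar b=\frac1n\sum_{i=1}^nb_i,\qquad \hat b=\frac1n\sum_{i\in S}\frac{b_i}{p_i}.\tag{2.2}$$

### 2.3. The ISA algorithm

Suppose that the $f_i$ are convex and $\mu>0$. As in MISO [10], agent $i$ stores an affine minorant $\ell_i$ of $f_i$. Its *innovation* is the difference between its current tangent plane and $\ell_i$. The coordinator stores the slope $g$ of $\ell=\frac1n\sum_i\ell_i$.

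**Algorithm 2** ISA with parameter $0<\tau\le a/2$ and $\beta=2\tau/a$

Initialize $\ell_i$ as the tangent plane of $f_i$ at $0$. Collect $g=\nabla f(0)$ in $\lceil n/q\rceil$ rounds. Set $y=0$ and $z=-g/\mu$. In every further round:

1. Broadcast $x=(1-\tau)y+\tau z$ and $z$.
2. Agent $i$ forms
$$D_i(\cdot)=f_i(x)+\langle\nabla f_i(x),\cdot-x\rangle-\ell_i(\cdot),\qquad b_i=\nabla D_i,$$
and reports $u_i=\|b_i\|$ and $s_i=D_i(x)+\beta D_i(z)$.
3. Select $S$ by Algorithm 1. Each $i\in S$ uploads $b_i$.
4. The coordinator sets
$$z^+=(1-\tau)z-\frac\tau\mu(g+2\hat b),\qquad y^+=(1-\tau)y+\tau z^+,\qquad g^+=g+a\hat b.$$
5. Each $i\in S$ learns $p_i$ from the next broadcast and sets $\ell_i^+=\ell_i+(a/p_i)D_i$. The other minorants are unchanged.

**Output:** $y$.

The SAGA estimator would be $g+\hat b$. ISA doubles the correction, which is related to the gradient extrapolation of Lan and Zhou [13]. The doubling yields a potential function that does not involve the unknown minimizer. Its decrease can therefore be enforced from the reports alone.

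For nonconvex problems we combine the recursion of [14, 15] with norm-based sampling as in [6].

**Algorithm 3** Recursive variant with step-size $\eta$ and $\nu=\lceil n/q\rceil$

Set $x^0=0$. For $k=0,1,\dots$:

1. If $\nu$ divides $k$, collect $g^k=\nabla f(x^k)$ in $\nu$ rounds.
2. Otherwise let $b_i=\nabla f_i(x^k)-\nabla f_i(x^{k-1})$, apply the random rule with $u_i=\|b_i\|$, and set $g^k=g^{k-1}+\hat b$.
3. Set $x^{k+1}=x^k-\eta g^k$.

**Output:** $x^k$ for a uniformly random executed index $k$.

### 2.4. Application to distributed linear regression

Let $f_i(x)=\|X_ix-Y_i\|^2/(2m_i)$ and $A_i=X_i^\top X_i/m_i$, so that (2.1) is ridge regression. A convex combination of tangent planes of $f_i$ equals the tangent plane at some point $x_i$, minus a constant $e_i\ge0$. Hence

$$b_i=A_i(x-x_i),\qquad s_i=(1+\beta)\Big(\tfrac12\langle b_i,x-x_i\rangle+e_i\Big)+\beta\langle b_i,z-x\rangle.$$

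The first term measures how outdated the agent's stored model is. The second measures whether its correction opposes the current momentum. Unlike $\|\nabla f_i(x)\|$, these reports are unchanged when linear terms with zero sum are added to the $f_i$.

## 3. Theoretical results

**Assumption 1.** *One of the following settings holds.*

- ***(C) Strongly convex.*** *Each $f_i$ is convex and $L_i$-smooth, $\frac1n\sum_iL_i\le L$, $\mu>0$, and $\kappa=L/\mu\ge1$. The goal is $\mathbb E\|\nabla F(x^{\rm out})\|^2\le\epsilon\|\nabla F(0)\|^2$, with $0<\epsilon<1$.*
- ***(N) Nonconvex.*** *Here $\mu=0$, $F(0)-\inf F\le\Delta$, and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ for all $x,y$. The goal is $\mathbb E\|\nabla F(x^{\rm out})\|^2\le\epsilon$. We put $T=L\Delta/\epsilon$.*

Protocols know the global parameters but not the $L_i$. An instance is *uniformly smooth* if every $f_i$ is $L$-smooth, as in [1].

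**Lemma 1.** *Let $\|b_i\|\le u_i$ for all $i$. Both rules select at most $q$ agents. The greedy rule gives*
$$\hat s\ge\bar s,\qquad\|\hat b\|\le5\bar u,$$
*and the random rule gives*
$$\mathbb E\hat s=\bar s,\qquad\mathbb E\hat b=\bar b,\qquad\mathbb E\|\hat b-\bar b\|^2\le4\bar u^2/q.$$

**Lemma 2.** *In setting (C), Algorithm 2 maintains $\ell_i\le f_i$, and $\bar u^2\le2L\,(f-\ell)(x)$ in every round.*

**Theorem 1** (Upper bounds).

*(a) In setting (C), run ISA with the greedy rule and*
$$\tau=\min\Big\{\frac q{8n},\ \frac1{40}\sqrt{\frac q{n\kappa}}\Big\}.$$
*After $k$ iterations,*
$$\|\nabla F(y)\|^2\le(\kappa+1)(1-\tau)^k\|\nabla F(0)\|^2.\tag{3.1}$$
*Thus $O\big((n/q+\sqrt{n\kappa/q})\log(2\kappa/\epsilon)\big)$ rounds suffice. This round bound also holds with reports rounded to $O(\log(n\kappa/\epsilon))$ bits.*

*(b) With the random rule and*
$$\tau=\min\Big\{\frac q{8n},\ \frac q{20\sqrt{n\kappa}},\ \frac1{3\sqrt\kappa}\Big\},$$
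*inequality (3.1) holds in expectation.*

*(c) In setting (N), Algorithm 3 with $1/\eta=L(1+2\sqrt{\nu/q})$ reaches the goal in $O(n/q+(1+\sqrt n/q)T)$ rounds.*

**Theorem 2** (Lower bounds for all deterministic protocols). *Consider a deterministic protocol of Definition 1 with at most $R\ge1$ rounds and $U$ uploads in total.*

*(a) Let $\epsilon\le c\kappa^{-4}$ and $d\ge\epsilon^{-C}(nBR+\log Q)$. If the protocol reaches the goal on every uniformly smooth instance of (C), then*
$$(\min\{R,U\}+2)\,(U+n)\ \ge\ c\,n\kappa\log^2(1/\epsilon).\tag{3.2}$$

*(b) Let $T\ge C$ and $d\ge T^{C}(nBR+\log Q)$. If the protocol reaches the goal on every uniformly smooth instance of (N), then $U\ge c\,nT$.*

**Remark 1** (Interpretation of the trade-off). *The dimension condition says that the reports are short compared with a vector. By (3.2), a deterministic protocol with the optimal $O(\sqrt\kappa\log(1/\epsilon))$ rounds must select a constant fraction of all agents in an average round. Saving a factor $s$ in uploads costs a factor of order $s$ in rounds. Theorem 1(a) attains this trade-off for all $1\le s\le\sqrt n$ when $\kappa\ge n$.*

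*The reason is that short reports cannot certify that different agents have found the same new direction. An adversary can therefore give the selected agents a decoy direction. In a convex problem, decoys shorten the hard chain, which limits the loss. In a nonconvex problem they do not.*

Let $\Lambda=\sqrt\kappa\log(1/\epsilon)$ in setting (C) and $\Lambda=T$ in setting (N). The remaining statements concern the regime in which the initial pass over the agents is not the dominant cost:

$$\kappa\ge n\ \text{ and }\ \epsilon\le c\kappa^{-4}\quad\text{in (C)},\qquad T\ge C\sqrt n\quad\text{in (N)}.\tag{3.3}$$

**Theorem 3** (Lower bounds for zero-respecting protocols). *Assume (3.3) and let $d$ be sufficiently large. A zero-respecting protocol with at most $q$ uploads per round that reaches the goal on every instance needs $R\ge c(1+\sqrt n/q)\Lambda$ rounds. If it is data-agnostic, it needs $R\ge c(n/q)\Lambda$.*

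**Definition 3** (Round complexity). *The round complexity of a family of protocols is the least $R$ with the following property. In every dimension, some member with at most $q$ uploads per round reaches the goal within $R$ rounds on all instances.*

**Corollary 1.** *Under (3.3), for every $1\le q\le n$, the round complexities are as follows.*

| Family of protocols | Strongly convex | Nonconvex |
|---|---|---|
| Data-agnostic, zero-respecting | $\Theta\big(\frac nq\sqrt\kappa\log\frac1\epsilon\big)$ | $\Theta\big(\frac nqT\big)$ |
| Data-driven, deterministic | $\Theta\big(\sqrt{\frac{n\kappa}q}\log\frac1\epsilon\big)$ | $\Theta\big(\frac nqT\big)$ |
| Data-driven, randomized, zero-respecting | $\Theta\big((1+\frac{\sqrt n}q)\sqrt\kappa\log\frac1\epsilon\big)$ | $\Theta\big((1+\frac{\sqrt n}q)T\big)$ |

*In the second row, $B$ and $Q$ are arbitrary but independent of $d$, with $B\ge C\log(n\kappa/\epsilon)$ in setting (C).*

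**Remark 2** (Value of coordination and of randomness). *For $q=\sqrt n$, the strongly convex entries are $n^{1/2}\Lambda$, $n^{1/4}\Lambda$, and $\Lambda$. Thus both ingredients of the coordinator in [1], scalar reports and random selection, matter by polynomial factors under heterogeneous smoothness.*

*On uniformly smooth instances, the random rule with $p_i=a$ attains the third row without any reports. The same proof applies with $\bar u^2$ replaced by $\frac1n\sum_i\|b_i\|^2$. Hence, in the worst case over that class, every deterministic score is slower than uniform sampling by a factor $\Omega(\min\{\sqrt q,\sqrt{n/q}\})$.*

## 4. Conclusions

Scalar coordination has a precise worst-case value. For convex losses it removes the need for randomness when agents are selected one at a time. Selecting $q$ agents at once then gives a speedup of $\sqrt q$, and no deterministic score does better. Random selection gives a speedup of $q$ up to $q=\sqrt n$. For nonconvex losses, randomness is necessary for any saving.

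These results count rounds and uploads. They assume a broadcast channel, and our algorithms evaluate one local gradient per agent per round. The lower bounds require high dimension, and Theorem 3 is restricted to zero-respecting protocols. We have not tested the algorithms numerically.

## Appendix

### A.1. Upper bounds

*Proof of Lemma 1.* We have $a\le p_i\le1$ and $\sum_ip_i\le q/2$. If $p_i<1$, then $u_i/p_i\le\bar u/a$.

The indicator of the greedy set maximizes $\sum_i\theta_is_i/p_i$ over $\theta\in[0,1]^n$ with $\sum_i\theta_i\le q$. Comparison with $\theta=p$ gives $\hat s\ge\bar s$. Treating agents with $p_i=1$ separately gives $\|\hat b\|\le\bar u+q\bar u/(na)=5\bar u$.

Under the random rule, any two final groups have combined mass above $1$. If there are $j\ge2$ groups, then $j/2<\sum_ip_i\le q/2$. Thus $|S|\le q$. Agent $i$ is selected with probability $p_i$, which gives unbiasedness. Agents with $p_i=1$ form singleton groups and contribute no variance. Bounding the variance of every other group by its second moment gives

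$$\mathbb E\|\hat b-\bar b\|^2\le\frac1{n^2}\sum_{p_i<1}\frac{u_i^2}{p_i}\le\frac{\bar u^2}{na}=\frac{4\bar u^2}q.\qquad\square$$

*Proof of Lemma 2.* Since $0<a/p_i\le1$, each $\ell_i$ is a convex combination of tangent planes of $f_i$. Hence $f_i-\ell_i$ is nonnegative and $L_i$-smooth, which implies $u_i^2\le2L_i(f_i-\ell_i)(x)$. The Cauchy–Schwarz inequality completes the proof. □

Put $r(x)=\frac\mu2\|x\|^2$, $h=f-\ell\ge0$, and $G=\|\nabla F(0)\|$. We use an estimate sequence in the sense of [27], starting from $\Gamma=\ell+r$ and updated by

$$\Gamma^+=(1-\tau)\Gamma+\tau(\ell+r)+2\tau\hat D.$$

Suppose that $\Gamma=(1-\beta)\ell_0+\beta\ell+r$ for an affine $\ell_0\le f$, as is true initially. Since $\ell^+=\ell+a\hat D$ and $\beta a=2\tau$,

$$\Gamma^+=(1-\beta)\big((1-\tau)\ell_0+\tau\ell\big)+\beta\ell^++r.$$

As $\beta\le1$, induction gives $\Gamma\le F$ for every sequence of selected sets. Differentiating the recursion shows that $z$ is the minimizer of $\Gamma$. Define

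$$P=F(y)-\Gamma(z)+h(y).$$

Its initial value is $P_0=G^2/(2\mu)$. Since $F$ is $(L+\mu)$-smooth,

$$\|\nabla F(y)\|^2\le2(L+\mu)(F(y)-\min F)\le2(L+\mu)P.\tag{A.1}$$

**Proposition 1.** *If $\tau\le a/2$ and $\tau^2\kappa\le1/9$, then for every selected set,*

$$P^+\le(1-\tau)P-a\,h(x)+a(\bar s-\hat s)+\frac{\tau^2}\mu\big\|2\bar b-(2+a)\hat b\big\|^2.\tag{A.2}$$

*Proof.* Let $e=z^+-z$, so that $y^+=x+\tau e$. With $h$ and $\ell$ taken before the update,

$$P=2h(y)+(\ell+r)(y)-\Gamma(z),\qquad P^+=2h(y^+)-a\hat D(y^+)+(\ell+r)(y^+)-\Gamma^+(z^+).$$

The function $h$ is convex and $L$-smooth, and $\bar D$ is its tangent plane at $x$. Therefore

$$h(y^+)\le\bar D(y^+)+\frac{L\tau^2}2\|e\|^2\le(1-\tau)h(y)+\tau\bar D(z^+)+\frac{L\tau^2}2\|e\|^2.$$

Convexity of $\ell+r$ and the identity $\Gamma(z^+)=\Gamma(z)+\frac\mu2\|e\|^2$ give

$$(\ell+r)(y^+)-\Gamma^+(z^+)\le(1-\tau)\Big[(\ell+r)(y)-\Gamma(z)-\frac\mu2\|e\|^2\Big]-2\tau\hat D(z^+).$$

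Since $\tau\le1/8$, we have $(1-\tau)\mu/2-L\tau^2\ge\mu/4$. Combining these inequalities and expanding the affine functions yields

$$P^+-(1-\tau)P\le2\tau\bar D(z)-2\tau\hat D(z)-a\hat D(x)+\tau\langle2\bar b-(2+a)\hat b,e\rangle-\frac\mu4\|e\|^2.$$

Finally, $a\bar s=ah(x)+2\tau\bar D(z)$ and $a\hat s=a\hat D(x)+2\tau\hat D(z)$. Maximizing over $e$ proves (A.2). □

*Proof of Theorem 1.*

*(a)* By Lemma 1 and $a\le1/4$, we have $\hat s\ge\bar s$ and $\|2\bar b-(2+a)\hat b\|^2\le176\bar u^2$. By Lemma 2, the last term of (A.2) is at most $352\tau^2\kappa h(x)$. Since $400\tau^2\kappa\le a$, it follows that $P^+\le(1-\tau)P$. Now (A.1) gives (3.1).

For finite reports, assume $G>0$ and put $\omega=\tau\epsilon/(104(\kappa+1))$. Round $u_i$ up to a multiple of $\omega G$, and round $s_i$ down to a multiple of $\omega G^2/\mu$. Lemma 1, applied to the rounded values, gives $\hat s\ge\bar s-\omega G^2/\mu$ and

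$$\|2\bar b-(2+a)\hat b\|^2\le176(\bar u+\omega G)^2\le198\bar u^2+1584\,\omega^2G^2.$$

Hence $P^+\le(1-\tau)P+52\omega P_0$. This implies $P\le P_0$ throughout, and after $k$ iterations

$$P\le\Big((1-\tau)^k+\frac{\epsilon}{2(\kappa+1)}\Big)P_0.$$

It remains to bound the range of the reports. Let $x^*$ minimize $F$. Since $\Gamma\le F$, we have $P\ge\frac\mu2(\|y-x^*\|^2+\|z-x^*\|^2)$. Also $\|x^*\|\le G/\mu$. Thus all iterates lie in the ball of radius $2G/\mu$ about $0$. As $L_i\le nL$, this gives $u_i\le4n\kappa G$ and $|s_i|\le16n\kappa G^2/\mu$. So $O(\log(n\kappa/\epsilon))$ bits suffice.

*(b)* Conditionally on the past, $\mathbb E\hat s=\bar s$ and

$$\mathbb E\|2\bar b-(2+a)\hat b\|^2=a^2\|\bar b\|^2+(2+a)^2\,\mathbb E\|\hat b-\bar b\|^2\le(a^2+21/q)\bar u^2.$$

The choice of $\tau$ gives $2\tau^2\kappa(a^2+21/q)\le a$. Lemma 2 and (A.2) yield $\mathbb EP^+\le(1-\tau)P$.

*(c)* The function $F$ is $L$-smooth, so

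$$F(x^{k+1})\le F(x^k)-\frac\eta2\|\nabla F(x^k)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x^{k+1}-x^k\|^2+\frac\eta2\|g^k-\nabla F(x^k)\|^2.$$

Between refreshes, the error $g^k-\nabla F(x^k)$ is a martingale. By Lemma 1, its increment has conditional second moment at most $4L^2\|x^k-x^{k-1}\|^2/q$. Over the first $k_0$ iterations,

$$\sum_{k<k_0}\mathbb E\|g^k-\nabla F(x^k)\|^2\le\frac{4L^2\nu}q\sum_{k<k_0}\mathbb E\|x^{k+1}-x^k\|^2.$$

Since $1/\eta-L\ge4\eta L^2\nu/q$, summation gives $\mathbb E\|\nabla F(x^{\rm out})\|^2\le2\Delta/(\eta k_0)$. Take $k_0=\lceil2\Delta/(\eta\epsilon)\rceil$. The number of rounds is at most $2k_0+\nu$, and $\nu/q\le2n/q^2$. □

### A.2. The adversary

The splitting of a chain into odd and even links comes from [22], and the staged adversary and flat zones come from [21]. The new ingredients are the decoys and the estimate of their effect in Proposition 3.

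A *comb* is a set of $N$ unit vectors, with pairwise inner products at most $\zeta$ in absolute value, arranged as a rooted tree. The tree has a spine $v_0,\dots,v_K$ with $K\ge1$. Every other vector, called a *decoy*, is a leaf attached to the spine. Each $w\ne v_0$ has a parent $w^-$ and a weight $c_w\ge0$, with $c_{v_t}\ge1/6$ and $\sum_wc_w\le K$. For a link function $\varphi:\mathbb R^2\to\mathbb R$, put

$$\Phi(x)=\sum_{w\ne v_0}c_w\,\varphi(\langle w^-,x\rangle,\langle w,x\rangle).$$

Fix a smooth radial cutoff $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|x\|\le2$ and $0$ for $\|x\|\ge3$. Its first two derivatives are bounded independently of $d$. Let $I_t$ be the set of agents $i\equiv t\pmod2$, so that $|I_t|\ge n/3$. The hard instances are

$$f_i(x)=f^0(x)+\chi(x/\rho)\Phi_i(x),\qquad\Phi_i(x)=\sum_{1\le t\le K:\ i\in I_t}\varphi(\langle v_{t-1},x\rangle,\langle w_{i,t},x\rangle).\tag{A.3}$$

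Here $f^0$ is a common function that depends on the comb only through $v_0$. The *head* $w_{i,t}$ is a child of $v_{t-1}$. If $c_w$ is the fraction of agents having $w$ as a head, then $\frac1n\sum_i\Phi_i=\Phi$.

**Proposition 2.** *Let $\varphi$ be $C^1$ and vanish on $[-\delta/2,\delta/2]^2$. Suppose that*
$$0<\zeta\le\min\Big\{\frac12,\frac{\delta^2}{72\rho^2}\Big\},\qquad d\ge C\zeta^{-2}\big(nBR+\log(Q/\zeta)\big).$$
*For every deterministic protocol with budgets $R$ and $U$, there is a comb with*
$$K\le1+6U/n,\qquad N\le\min\{R,U\}+2,$$
*and an instance (A.3) on which $\|x^{\rm out}\|>3\rho$ or $|\langle v_K,x^{\rm out}\rangle|<\delta/2$.*

*Proof.*

*Step 1: A pool of directions.* Put $Z=\lceil nQ/\zeta\rceil+1$ and $M=4(R+2)Z\,2^{nBR}$. By Hoeffding's inequality for random sign vectors, $\mathbb R^d$ contains $M$ unit vectors with pairwise inner products at most $\zeta$ in absolute value whenever $d>4\zeta^{-2}\log M$. Fix such a pool and choose $v_0$ from it.

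Say that $x$ *touches* $w$ if $\|x\|\le3\rho$ and $|\langle w,x\rangle|\ge\delta/2$. If $x$ touches $j$ pool vectors, their signed sum gives $j\delta/2\le3\rho\sqrt{j+j^2\zeta}$. Hence $j\le1/\zeta$. If $x$ touches neither vector of a link, that link has no effect on the value or gradient of (A.3) at $x$.

*Step 2: The invariant.* We build a record of all messages, in stages $t=1,2,\dots$. During stage $t$, all heads of earlier stages are fixed and later links are absent. Some agents of $I_t$ have a fixed head $w_{i,t}$, and the others are *undecided*. We maintain a set $\mathcal C$ of unused pool vectors with three properties.

1. Every agent that is not undecided, when run from round one with its current function against the recorded coordinator messages, produces its recorded reports and uploads.
2. The same holds for every undecided agent with every choice $w_{i,t}\in\mathcal C$.
3. No query of an agent outside $I_t$ has touched a vector of $\mathcal C$.

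At the start of stage $t$, all earlier queries are determined. Let $\mathcal C$ consist of the unused pool vectors that none of them touched, and declare all of $I_t$ undecided. For $t>1$, the agents of $I_t$ have not touched $v_{t-1}$, by property 3 of the previous stage. Adding link $t$ with any head in $\mathcal C$ therefore changes none of their earlier oracle answers. For $t=1$ there are no earlier queries. So the three properties hold.

*Step 3: One round.* The record determines the broadcast. It also determines the queries and reports of all agents that are not undecided. Delete from $\mathcal C$ the vectors touched by agents outside $I_t$.

For each remaining $w$, compute the tuple of reports that the undecided agents would send if each had head $w$. There are at most $2^{nB}$ tuples. Record a most frequent one, and keep in $\mathcal C$ only the vectors that produce it. The selected set $S$ is now determined. There are two cases.

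- At most $|I_t|/2$ agents of $I_t$ have been selected in this stage, including this round. If $S$ contains undecided agents, give all of them one common head from $\mathcal C$. This vector becomes a decoy and is removed from $\mathcal C$.
- Otherwise, choose $v_t\in\mathcal C$ and give it to all undecided agents, of whom there are at least $|I_t|/2\ge n/6$. The stage ends with this round.

In both cases every selected agent now has a fixed function, so its upload is determined and can be recorded. An agent's behavior depends only on its own function and the coordinator's messages. Hence the three properties persist.

*Step 4: Termination.* After the last round, the record determines $x^{\rm out}$. Let $K$ be the current stage, which may contain no rounds. Choose $v_K\in\mathcal C$ not touched by $x^{\rm out}$, and give it to all undecided agents. There are at least $n/6$ of them.

All these choices are possible. A stage starts with at least $M-1-RZ$ candidates. Each round deletes at most $Z$ candidates and divides their number by at most $2^{nB}$. Thus at all times

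$$|\mathcal C|\ge2^{-nBR}M-1-2RZ>Z>1/\zeta.$$

By properties 1 and 2 and induction over rounds, the execution on the final instance equals the record. Each completed stage uses more than $n/6$ uploads, which bounds $K$. Each vector other than $v_0$ and $v_K$ is created in a separate round containing an upload, which bounds $N$. □

### A.3. Stationary points of comb functions

**Proposition 3.** *Let $\varphi(\xi,\xi')=\frac\lambda2(\xi-\xi'-\delta)_+^2$ with $\lambda>0$ and $0<\delta\le1$. Suppose that $\zeta(1+8\lambda K)\le\delta$, and put*
$$H(x)=\tfrac12\|x\|^2-\langle v_0,x\rangle+\Phi(x).$$
*If $\|\nabla H(x)\|\le\delta$ and $\langle v_K,x\rangle\le\delta$ for some $x$, then*

$$\log\frac1{\lambda\delta}\le3\sqrt{\frac{6KN}\lambda}.\tag{A.4}$$

*Proof.* The function $H$ is $1$-strongly convex and $\nabla H(0)=-v_0$, so $\|x\|\le2$. Put $\xi_w=\langle w,x\rangle$, $J_{v_0}=1$, and $J_w=c_w\lambda(\xi_{w^-}-\xi_w-\delta)_+$ for $w\ne v_0$. Then

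$$\nabla H(x)=x-v_0+\sum_{w\ne v_0}J_w(w^--w),\qquad\sum_{w\ne v_0}J_w\le4\lambda K.$$

Take the inner product with a comb vector $w$. The cross terms total at most $\zeta(1+8\lambda K)\le\delta$, so

$$J_w\le\xi_w+2\delta+\sum_{w':\,(w')^-=w}J_{w'}.\tag{A.5}$$

Write $J_t=J_{v_t}$, $J_{K+1}=0$, and $X_t=(\xi_{v_t})_++(t+2)\delta$. Let $w$ be a decoy attached to $v_t$. Either $J_w=0$ or $\xi_w\le\xi_{v_t}$, so (A.5) gives $J_w\le X_t$.

Let $N_t$ be one plus the number of decoys attached to $v_t$, so that $\sum_{t=0}^KN_t=N$. From (A.5), and from the definition of $J_t$ with $c_{v_t}\ge1/6$,

$$J_t\le J_{t+1}+N_tX_t\quad(0\le t\le K),\qquad X_{t-1}\le X_t+\frac6\lambda J_t\quad(1\le t\le K).$$

For any $\gamma>0$, these imply

$$X_t+\gamma J_t\le(1+\gamma N_t)(X_t+\gamma J_{t+1}),\qquad X_{t-1}+\gamma J_t\le\Big(1+\frac6{\lambda\gamma}\Big)(X_t+\gamma J_t).$$

Apply them alternately from $t=K$ down to $t=0$. Since $J_0=1$ and $X_K\le4K\delta$,

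$$\gamma\le4K\delta\exp\Big(\gamma N+\frac{6K}{\lambda\gamma}\Big).$$

Put $\theta=\sqrt{6KN/\lambda}$ and $\gamma=6K/(\lambda\theta)$. Both terms in the exponent equal $\theta$. Therefore $1/(\lambda\delta)\le\theta e^{2\theta}\le e^{3\theta}$. □

The next function adapts the chain of [23]. Fix smooth, nonnegative, nondecreasing functions $\alpha,\psi$ that are bounded together with their first two derivatives. Require $\alpha=0$ on $(-\infty,1/2]$, $\alpha=1$ on $[1,\infty)$, and $\psi'\ge12$ on $[-1,1]$.

**Proposition 4.** *Let $\varphi(\xi,\xi')=-\alpha(\xi)\psi(\xi')$ and $H(x)=\frac12\|x\|^2-2\langle v_0,x\rangle+\Phi(x)$. Then $H(0)-\inf H\le CK$. If $\zeta\le c/K$ and $\langle v_K,x\rangle<1$, then $\|\nabla H(x)\|\ge1/2$.*

*Proof.* We have $H(0)=0$ and $H\ge-2-K\sup\psi$. Let $t$ be the first index with $\xi=\langle v_t,x\rangle<1$, and consider $\langle\nabla H(x),v_t\rangle$.

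The cross terms total at most $CK\zeta\le1/2$. The quadratic term contributes $\xi$, and links from $v_t$ to its children contribute nonpositive amounts. The remaining contribution is $-2$ if $t=0$ and $-c_{v_t}\psi'(\xi)$ otherwise. It is always nonpositive, and it is at most $-2$ when $|\xi|\le1$. Whether $\xi<-1$ or $|\xi|\le1$, we get $\langle\nabla H(x),v_t\rangle\le-1/2$. □

### A.4. Lower bounds

*Proof of Theorem 2.* Put $\bar K=1+6U/n$. Each $\Phi_i$ involves at most $K+1$ vectors, and each of them occurs in only one link. If $\zeta\bar K\le1$, their Gram matrix has norm at most $2$. The smoothness constant of $\Phi_i$ is then at most twice that of $\varphi$.

*(a)* Rescale so that $\mu=1$ and $L=\kappa$. We may assume $\bar K\le\kappa\log^2(1/\epsilon)$, since otherwise (3.2) is immediate. Use the link of Proposition 3 with $\delta=\sqrt\epsilon$, and take $\rho=2$.

Each $\Phi_i$ is convex and $4\lambda$-smooth, and it vanishes at $0$ together with its gradient. By the product rule, $\chi(\cdot/\rho)\Phi_i$ is $C_1\lambda$-smooth for an absolute $C_1\ge1$. Set

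$$f^0(x)=-\langle v_0,x\rangle+C_1\lambda(\|x\|-\rho)_+^2,\qquad\lambda=\frac\kappa{3C_1}.$$

The second term of $f^0$ is convex and $2C_1\lambda$-smooth. For $\|x\|>2\rho$ its Hessian is at least $C_1\lambda I$, while for $\|x\|<2\rho$ the cutoff equals $1$. Thus each $f_i$ is $L$-smooth and has a positive semidefinite Hessian almost everywhere, so it is convex. Also $\|\nabla F(0)\|=1$.

Apply Proposition 2 with

$$\zeta=\min\Big\{\frac{\delta^2}{288},\ \frac1{\bar K},\ \frac\delta{1+8\lambda\bar K}\Big\}.$$

Since $1/\zeta$ is at most a fixed power of $1/\epsilon$, the assumed dimension suffices. The protocol succeeds on the resulting instance, so $\|\nabla F(x^{\rm out})\|\le\delta$. Strong convexity gives $\|x^{\rm out}\|<2$, and on that ball $F$ equals the function $H$ of Proposition 3. Hence (A.4) holds.

Because $\lambda\delta\le\kappa\sqrt\epsilon\le\epsilon^{1/4}$, we obtain $KN\ge\lambda\log^2(1/\epsilon)/864$. The bounds on $K$ and $N$ in Proposition 2 give (3.2).

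*(b)* Use the link of Proposition 4 with $\delta=1$, and let $f^0(x)=\frac12\|x\|^2-2\langle v_0,x\rangle$. We have $|\Phi_i|\le C\bar K$ and $\|\nabla\Phi_i\|\le C\bar K$. Take $\rho$ to be a sufficiently large multiple of $\bar K$, and $\zeta$ a sufficiently small multiple of $\bar K^{-2}$. Then, for absolute constants $C_2$ and $C_3$:

- every $f_i$ is $C_2$-smooth;
- $F(0)-\inf F\le C_3\bar K$;
- $\|\nabla F(x)\|\ge1$ whenever $\|x\|\ge\rho$.

Rescaling $x$ and $F$ preserves $T$, so we may take $L=C_2$, $\epsilon=1/16$, and $\Delta=T/(16C_2)$. Suppose that $C_3\bar K\le\Delta$. Then the assumed dimension suffices for Proposition 2, and its instance is admissible. On the ball of radius $\rho$, $F$ equals the function $H$ of Proposition 4. Hence $\|\nabla F(x^{\rm out})\|^2\ge1/4>\epsilon$, a contradiction. Thus $1+6U/n>T/(16C_2C_3)$, which proves the claim for $T\ge C$. □

*Proof of Theorem 3.* We use the direct-sum argument of [15, 24]. Let $m\in\{1,\lfloor n/2\rfloor\}$. Let $F$ be a sum of $m$ copies of $H$ on disjoint blocks of coordinates. Each copy has coordinate vectors as its spine, unit weights, and no decoys. Assign a separate pair of agents to each block. One holds $n$ times its odd links, and the other holds $n$ times its even links. All other terms of $f$ are common to all agents.

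In setting (C), take $\mu=1$, $\lambda=\kappa/(4m)\ge1/2$, and $\delta=2\sqrt\epsilon$. The mean smoothness is at most $4m\lambda=L$, and $\|\nabla F(0)\|^2=m$. Choose $K=\lfloor\sqrt\lambda\log(1/(\lambda\delta))/11\rfloor$. Then (A.4) fails, since $N=K+1\le2K$.

In setting (N), the Cauchy–Schwarz inequality over blocks gives the smoothness condition with $L=C\sqrt m$. The initial gap is at most $CmK$. After rescaling so that $\epsilon=m/16$, we may choose $K=\lfloor cT/\sqrt m\rfloor$.

In both settings, (3.3) gives $K\ge c\Lambda/\sqrt m$. By Propositions 3 and 4, a block whose last output coordinate is zero contributes at least $4/m$ times the permitted squared gradient norm. So the expected number of blocks whose last coordinate reaches the coordinator is at least $3m/4$.

In one block, let $j$ be the largest spine index available to the coordinator, starting from $j=0$. By induction, an agent has no index above $j+1$, and it has $j+1$ only if it holds link $j+1$. Indeed, a link has zero gradient when both of its coordinates vanish, and the holder of link $j+1$ does not hold link $j+2$. Reaching index $K$ therefore takes at least $K$ rounds and $K$ uploads by the pair. At least $K/2$ of these uploads come from the holder of the odd links.

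Taking $m=1$ gives $R\ge c\Lambda$. Taking $m=\lfloor n/2\rfloor$ gives $qR\ge3mK/4\ge c\sqrt n\,\Lambda$.

For a data-agnostic protocol, some agent is selected at most $qR/n$ times in expectation, on every instance. Take $m=1$ and give that agent the odd links. Then $qR/n\ge3K/8\ge c\Lambda$. □

*Proof of Corollary 1.* Selecting the agents in turn produces a full gradient in $\lceil n/q\rceil$ rounds. Gradient descent in (N) and Nesterov's method in (C) need $O(1+T)$ and $O(\sqrt\kappa\log(2\kappa/\epsilon))$ full gradients, respectively [27]. This proves the upper bounds of order $(n/q)\Lambda$. Theorem 1 gives the other upper bounds, since (3.3) absorbs the terms $n/q$ and $\log\kappa$.

Theorem 3 gives the lower bounds in the first and third rows. For the second row, apply Theorem 2 with $U=qR$. Part (b) gives $R\ge cnT/q$. Part (a) gives $(R+2)(qR+n)\ge cn\Lambda^2$. Hence $R\ge c\sqrt{n/q}\,\Lambda$ or $R\ge c\Lambda^2$. The latter implies the former, because $\Lambda\ge\sqrt n$. □
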